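# Universality of critical statistics for weakly non-Hermitian matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the critical ensemble of complex $n\times n$ matrices of García-García, Nishigaki and Verbaarschot, with its Gaussian weight replaced by two general $C^2$ potentials. The potential of the Hermitian part is confining and convex at infinity, with a polynomially bounded second derivative. The potential of the anti-Hermitian part is uniformly convex. At weak nonhermiticity and fixed positive temperature, we prove that the eigenvalues near any real energy, with their mean imaginary part subtracted, converge to a determinantal process of the same form as in the Gaussian case. The number of eigenvalues in a vertical strip of $L$ mean spacings is asymptotically normal, with a variance linear in $L$, for $1\ll L\ll n/\log^6n$. We compute the slope exactly. At a given temperature it is independent of the nonhermiticity parameter. This independence had been found only for the Gaussian model and to lowest order in the temperature.

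## 1 Introduction

The theory of random matrices with complex eigenvalues goes back to Ginibre [1]. Fyodorov, Khoruzhenko and Sommers [2] identified the regime of weak nonhermiticity, in which the imaginary parts of the eigenvalues are comparable with the spacing of the real parts. A different departure from Wigner–Dyson statistics occurs at the Anderson transition, where level repulsion coexists with a linear number variance [3]. Moshe, Neuberger and Shapiro [4] gave a Hermitian matrix model for such critical statistics.

García-García, Nishigaki and Verbaarschot [5] combined the two effects in a Gaussian model whose eigenvalues are free fermions at positive temperature. Passing to the grand canonical ensemble, they derived its bulk kernel. They found that, to lowest order in the temperature, the slope of the number variance does not depend on the nonhermiticity.

Rigorous results exist for each effect separately. The Gaussian Hermitian model was treated by Johansson [6] in the grand canonical ensemble, and by Liechty and Wang [7] at fixed matrix size. Dean, Le Doussal, Majumdar and Schehr [8] derived the same Hermitian kernel for free fermions in general traps. At zero temperature, Akemann, Cikovic and Venker [9] proved universality of the kernel of [2] for fixed trace and trace-squared ensembles. We know of no earlier universality theorem for the non-Hermitian critical kernel.

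In this article both the Hermitian and the anti-Hermitian part have non-Gaussian potentials, subject to conditions (V) and (W) below. The exact mapping to free fermions is then lost. We prove that the critical kernel is nevertheless the local limit. We also obtain the slope of the number variance at every positive temperature, and show that it governs windows of almost macroscopic size.

The proof has two main steps. First, a Ward identity shows that integration over the Schur variables produces an almost quadratic potential for the imaginary parts. Approximate normality of the diagonal entries of invariant ensembles is known [10], but we need a pointwise estimate on their joint density. Second, the error is removed by couplings of strongly Rayleigh measures [11], which Pemantle and Peres [12] used to prove concentration inequalities.

The model and the theorem are presented in section 2. The joint eigenvalue distribution is analyzed in section 3, and the local limit is taken in section 4. Section 5 treats the number variance, and section 6 contains concluding remarks.

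## 2 Definition of the model

Write a complex $n\times n$ matrix as $J=H+iG$ with $H,G$ Hermitian. For fixed $b>0$ consider

$$
P(J)\,dJ\propto dJ\;e^{-\mathrm{Tr}\,V(H/n)-n\,\mathrm{Tr}\,W(G/\sqrt n)}\;e^{-b\,\mathrm{Tr}\,JJ^\dagger}\int dU\,e^{b\,\mathrm{Tr}\,UJU^\dagger J^\dagger},\tag{1}
$$

where $dU$ is Haar measure on $\mathrm U(n)$. Our assumptions are:

**(V)** $V\in C^2(\mathbb R)$ tends to $+\infty$ at both ends and is convex outside a bounded interval, and $V''$ grows at most polynomially.

**(W)** $W\in C^2(\mathbb R)$ and $W''\ge\kappa$ for some $\kappa>0$.

Thus $V$ may be any confining polynomial, with any number of wells. The eigenvalues are denoted by $z_j=x_j+iy_j$. In our units the $x_j$ have spacing of order one. The choice

$$
V(t)=\frac{t^2}{4h},\qquad W(t)=\Big(\frac2{a^2}-2b\Big)t^2,\qquad \frac1b=a^2+\frac2h\tag{2}
$$

is the weakly non-Hermitian model of [5], with the matrix multiplied by $\sqrt n$ and the coefficients taken to leading order in $n$.

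In general, let $\mu_*$ be the probability measure minimizing

$$
I(\mu)=\int W\,d\mu+\iint\big[b(s-t)^2-\log|s-t|\big]\,d\mu(s)\,d\mu(t).
$$

It is unique, because $I$ is strictly convex in the quantile function of $\mu$. Section 3.2 shows that it exists and has compact support. Let $m_*$ be its mean and $\sigma^2>0$ its variance. Stationarity under dilations about $m_*$ gives

$$
1=\int(t-m_*)W'(t)\,d\mu_*+4b\sigma^2\ge(\kappa+4b)\sigma^2 .
$$

Hence the nonhermiticity parameter $a$, the temperature $h$ and the auxiliary constant $\gamma$, defined by

$$
a=2\sigma,\qquad \frac1b=a^2+\frac2h,\qquad\gamma=\frac2{a^2}-2b,
$$

are all positive. This agrees with (2). For $E\in\mathbb R$ put

$$
\nu_E(p)=\frac1{1+\zeta^{-1}e^{p^2/h+V(E)}},\qquad
\rho(E)=\int\nu_E\,\frac{dp}{2\pi},\qquad
\chi(E)=\frac{\int\nu_E(1-\nu_E)\,dp}{\int\nu_E\,dp},\tag{3}
$$

where the fugacity $\zeta>0$ is fixed by $\int\rho(E)\,dE=1$. Finally, let

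$$
K_E(z,z')=\frac{e^{-(y^2+y'^2)/a^2}}{\pi a\sqrt{2\pi}}\int\nu_E(p)\,e^{-a^2p^2/2+ip(z-z'^*)}\,dp.\tag{4}
$$

**Theorem.** *Assume (V) and (W), and fix $b>0$ and $E\in\mathbb R$. Let $N(L)$ be the number of eigenvalues with $nE\le x_j\le nE+L$. The following hold as $n\to\infty$.*

*(a) The points $z_j-nE-i\,\mathrm{Tr}\,G/n$ converge in distribution to the determinantal process with kernel $K_E$. All their correlation measures converge against continuous test functions of compact support.*

*(b) If $L\to\infty$ and $L=o(n/\log^6n)$, then*

$$
\mathbb E N(L)\sim\rho(E)L,\qquad \mathrm{Var}\,N(L)\sim\chi(E)\rho(E)L,
$$

*and the standardized variable $N(L)$ converges to a standard normal variable.*

*(c) For fixed $L>0$, $N(L)$ converges in distribution and with all moments to a variable $N_\infty(L)$. As $L\to\infty$,*

$$
\mathrm{Var}\,N_\infty(L)=\chi(E)\rho(E)L+c_a+o(1),
$$

*with $c_a$ given by (21), and for each $t\ge0$,*

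$$
\log\mathbb E\,t^{N_\infty(L)}=L\int\log\big[1+(t-1)\nu_E(p)\big]\frac{dp}{2\pi}+O(1).
$$

At given $V$ and $h$, the function $\nu_E$ does not involve $a$. So neither the slope $\chi$ nor the exponential decay rate of the gap probability ($t=0$) depends on the nonhermiticity.

For the Gaussian choice (2), one finds $\zeta=e^{1/h}-1$ and $\chi(0)\sim h/2$ as $h\to0$. The kernel of [5] is (4), up to a phase factor, with the low temperature value $\zeta\approx e^{1/h}$.

## 3 Joint eigenvalue distribution

Throughout, $n$ is large and $c,C$ are positive constants independent of $n$. We call a probability or a total variation distance *negligible* if it is $O(n^{-m})$ for every $m$. Negligible changes of the law do not affect the theorem, since the moments involved are averages of quantities bounded by powers of $n$.

We write $\|\cdot\|$ for the Hilbert–Schmidt norm, $|y|$ for the Euclidean norm, and $\bar y=n^{-1}\sum y_j$. Recall that the Hessian of $X\mapsto\mathrm{Tr}f(X)$ on Hermitian matrices lies between $\inf f''$ and $\sup f''$. In particular, $X\mapsto f'(X)$ is Lipschitz with constant $\sup|f''|$.

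### 3.1 Schur decomposition

Adding a real multiple of the identity to $G$ changes neither the centered eigenvalues $z_j-i\bar y$ nor the product of the last two factors in (1). We may therefore assume $W'(0)=0$.

We first cut off the potentials. Let $B=B(\kappa)$ be the constant of Lemma 1 below, and put

$$
A=\max_{|t|\le B}W''(t),\qquad A_n=\max_{|t|\le\log^2n}|V''(t)|\le(\log n)^C .
$$

Replace $W''$ by $\min(W'',A)$ and $V''$ by $\min(V'',A_n)$, keeping the values and slopes at zero. The new functions are called $W$ and $V_n$. They lie below the old ones, and agree with them on $[-B,B]$ and $[-\log^2n,\log^2n]$ respectively. Moreover

$$
\kappa\le W''\le A,\qquad |V_n''|\le A_n,\qquad V_n(t)\ge c|t|-C.
$$

The cutoff is removed in section 3.3.

As observed in [5], the Itzykson–Zuber formula holds for complex matrices. Indeed, both of its sides are entire functions of the two matrices involved. The group integral in (1) is thus a positive constant times $\det(e^{bz_jz_k^*})/|\Delta(z)|^2$, where $\Delta$ is the Vandermonde determinant. The denominator cancels the Jacobian of the Schur decomposition.

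In the Schur basis $G_{jj}=y_j$ and $H=X+S$. Here $X=\mathrm{diag}(x)$, and $S$ is the Hermitian matrix with zero diagonal and $S_{jk}=iG_{jk}$ for $j<k$. If $G^\circ$ is the off-diagonal part of $G$, then $\mathrm{Tr}\,JJ^\dagger=\sum|z_j|^2+2\|G^\circ\|^2$. The density of $(x,G)$ is therefore proportional to

$$
D(z)\exp\Big[-\sum_jV_n(x_j/n)-\mathcal S(G)-\mathcal V(x,G)\Big],\tag{5}
$$

where

$$
\begin{aligned}
D(z)&=\det\big[e^{bz_jz_k^*-b|z_j|^2/2-b|z_k|^2/2}\big],\\
\mathcal S(G)&=n\,\mathrm{Tr}\,W(G/\sqrt n)+2b\|G^\circ\|^2,\\
\mathcal V(x,G)&=\mathrm{Tr}\,V_n\big((X+S)/n\big)-\mathrm{Tr}\,V_n(X/n).
\end{aligned}
$$

Let $\mathcal G_y$ be the affine space of Hermitian matrices whose diagonal equals $y$ up to an additive constant. Let $\langle\cdot\rangle_y$ be the average on $\mathcal G_y$ with weight $e^{-\mathcal S}$, and define

$$
e^{-F(y)}=\int_{\mathcal G_y}e^{-\mathcal S}\,dG,\qquad \Theta(z)=\log\langle e^{-\mathcal V}\rangle_y .
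$$

The functions $D,F,\Theta$ are invariant under a common shift of the $y_j$. The centered eigenvalues have density proportional to $D\exp[-\sum V_n(x_j/n)-F+\Theta]$ on the hyperplane $\bar y=0$. Every ordering of the eigenvalues gives one Schur decomposition, up to phases, so this density is symmetric. Since $D$ and $F$ are symmetric, so is $\Theta$.

Call a weight on $\mathcal G_y$ *admissible* if it equals $\exp[-\mathcal S-\theta\mathcal V(x,\cdot)-\theta'\mathcal V(x',\cdot)]$ with $\theta,\theta'\in[0,1]$. The Hessian of $\mathcal V$ is bounded by $A_n/n^2$, so every admissible action has Hessian at least $\kappa/2$. For any such action, the Brascamp–Lieb and Bakry–Émery inequalities [13] give

$$
\mathrm{Var}f\le\frac2\kappa\langle|\nabla f|^2\rangle,\qquad
\mathbb P\big(|f-\langle f\rangle|>t\big)\le2e^{-\kappa t^2/4}\quad\text{if $f$ is 1-Lipschitz}.\tag{6}
$$

Admissible weights are invariant under conjugation by diagonal unitary matrices. Hence the off-diagonal entries of $G$ have mean zero. By (6), each of their moments is bounded uniformly in $n,x,x',y$.

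**Lemma 1.** *There is a constant $B$, depending only on $\kappa$, with the following property. If $\max_j|y_j-\bar y|\le\sqrt n$, then under any admissible weight $\|G^\circ\|_{\rm op}$ and $\|G\|_{\rm op}$ are at most $B\sqrt n$ with probability at least $1-2e^{-n}$.*

*Proof.* For a unit vector $v$, the variable $v^\dagger G^\circ v$ is centered and 1-Lipschitz. Apply (6) on a $1/4$-net of the unit sphere with at most $9^{2n}$ points. This gives $\|G^\circ\|_{\rm op}\le B_0(\kappa)\sqrt n$ with probability at least $1-e^{-n}$. The spectrum of $G/\sqrt n$ then has diameter at most $2B_0+2$.

The variable $\mathrm{Tr}\,W'(G/\sqrt n)$ is $A$-Lipschitz. It is centered, by integration by parts in the direction of the identity. So its modulus is less than $\kappa n$ with probability at least $1-e^{-n}$. In that case the spectrum is contained in neither $[1,\infty)$ nor $(-\infty,-1]$. Take $B=2B_0+3$. ∎

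### 3.2 The effective potential

**Lemma 2.** *(i) On the hyperplane $\bar y=0$, the Hessian of $F$ lies between $\kappa$ and $A$, and $|\partial_jF|\le C(|y_j|+|y|/\sqrt n)$.*

*(ii) There is a sequence $\gamma_n\to\gamma$ such that, for $\bar y=0$, $Y\ge1$ and $\max_k|y_k|\le Y$,*

$$
|\partial_jF(y)-2\gamma_ny_j|\le CY^2/\sqrt n.
$$

*(iii) We have $|\Theta|\le CA_n$. Moving one point from $z_j$ to $z_j'$ changes $\Theta$ by at most $CA_n(1+|y_j-y_j'|)/n$.*

*Proof of (i).* Put $M=\sqrt n\,W'(G/\sqrt n)$, which is an $A$-Lipschitz function of $G$. Then $\partial_jF=\langle M_{jj}\rangle_y$, and $\sum_j\partial_jF=0$ by shift invariance.

For a unit vector $u$ in the hyperplane, $\partial_u^2F=\langle\partial_u^2\mathcal S\rangle-\mathrm{Var}(\partial_u\mathcal S)\le A$. The lower bound follows from Prékopa's theorem that marginals of log-concave functions are log-concave, applied to $e^{-\mathcal S+\kappa|y|^2/2}$.

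Exchanging $y_j$ and $y_k$ exchanges $\partial_jF$ and $\partial_kF$. Hence $|\partial_jF-\partial_kF|\le\sqrt2A|y_j-y_k|$. Averaging over $k$ proves (i).

*Proof of (ii).* Regard $y_k=G_{kk}-\mathrm{Tr}\,G/n$ as a function of $G$. For a function $f(G)$ we have $\partial_u\langle f\rangle_y=\langle\partial_uf\rangle_y-\mathrm{Cov}(f,\sum u_jM_{jj})$. By (6),

$$
|\partial_u\langle f\rangle_y|\le C\langle|\nabla f|^2\rangle_y^{1/2}.\tag{7}
$$

Introduce

$$
d_k=M_{kk}+4by_k,\quad r_j=\frac1n\sum_{k\ne j}|G_{jk}|^2,\quad g_j=\frac1n\sum_{k\ne j}d_k|G_{jk}|^2,\quad \bar r=\frac1n\sum_jr_j .
$$

The map $G\mapsto(d_k)_k$ is Lipschitz, and $\langle d_k\rangle=O(Y)$ by (i). Thus $\langle d_k^4\rangle=O(Y^4)$. Also

$$
|\nabla g_j|^2\le Cn^{-2}\sum_{k\ne j}\big(d_k^2|G_{jk}|^2+|G_{jk}|^4\big).
$$

The moment bounds for the off-diagonal entries therefore give

$$
\langle|\nabla r_j|^2\rangle\le C/n,\qquad\langle|\nabla g_j|^2\rangle\le CY^2/n,\qquad\langle|\nabla\bar r|^2\rangle\le C/n^2.\tag{8}
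$$

Exchanging $y_j$ and $y_k$ moves $y$ by $O(Y)$. It exchanges $\langle r_j\rangle$ with $\langle r_k\rangle$, and $\langle g_j\rangle$ with $\langle g_k\rangle$. Apply (7) along this segment and average over $k$. Apply (7) also to $\bar r$ along the segment from $0$ to $y$, whose length is at most $Y\sqrt n$. With $\sigma_n^2=\langle\bar r\rangle_0$ and $\bar g=n^{-1}\sum g_k$, we obtain

$$
\langle r_j\rangle_y=\sigma_n^2+O(Y/\sqrt n),\qquad\langle g_j\rangle_y=\langle\bar g\rangle_y+O(Y^2/\sqrt n).\tag{9}
$$

Next we derive the Ward identity. The matrix $\tilde M=M+4bG$ commutes with $G$. For $j\ne k$, the $(j,k)$ entry of $[\tilde M,G]=0$ reads

$$
(d_j-d_k)G_{jk}-(y_j-y_k)\tilde M_{jk}+\sum_{l\ne j,k}(\tilde M_{jl}G_{lk}-G_{jl}\tilde M_{lk})=0 .
$$

Multiply by $G_{kj}$ and average. Off the diagonal, $\tilde M_{jk}=\partial\mathcal S/\partial G_{kj}$. Integration by parts shows that $\langle\tilde M_{jk}G_{kj}\rangle=1$ and that every term of the sum has mean zero. Hence

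$$
\big\langle(d_j-d_k)|G_{jk}|^2\big\rangle_y=y_j-y_k.\tag{10}
$$

Averaging over $k$ gives $\langle d_jr_j\rangle-\langle g_j\rangle=y_j$. By (6) and (8), $\mathrm{Cov}(d_j,r_j)=O(n^{-1/2})$. So (9) yields

$$
\sigma_n^2\langle d_j\rangle=y_j+\langle\bar g\rangle+O(Y^2/\sqrt n).
$$

Both $\langle d_j\rangle$ and $y_j$ sum to zero, so $\langle\bar g\rangle=O(Y^2/\sqrt n)$. Since $\langle d_j\rangle=\partial_jF+4by_j$, claim (ii) holds with $2\gamma_n=\sigma_n^{-2}-4b$, provided that $\sigma_n\to\sigma$.

To prove this convergence, consider the unitarily invariant Hermitian ensemble with action

$$
n\,\mathrm{Tr}\,W(G/\sqrt n)+2b\|G-\mathrm{Tr}\,G/n\|^2=\mathcal S(G)+2b|y|^2 .
$$

Its conditional law given $y$ is $\langle\cdot\rangle_y$. The eigenvalues of $G/\sqrt n$ have density proportional to

$$
e^{-n\sum W(\lambda_j)}\prod_{j<k}|\lambda_j-\lambda_k|^2e^{-2b(\lambda_j-\lambda_k)^2}.
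$$

By the large deviation principle for confined particles with pair repulsion [14, Theorem 1.1], their empirical measure converges weakly in probability to the minimizer of $I$ for the cut-off $W$. (The approximation hypothesis of that theorem holds by mollification.)

The $y_j$ are centered and 1-Lipschitz, so $\max|y_j|\le\log n$ with probability tending to one. By Lemma 1, the eigenvalues then lie in $[-B,B]$ with probability tending to one. The minimizer is thus supported where the cutoff is inactive. Since the cutoff can only lower $I$, this minimizer is $\mu_*$.

It follows that the variance of the empirical measure, which equals $\bar r+|y|^2/n^2$, tends to $\sigma^2$ in probability. On the other hand, $\bar r-\sigma_n^2\to0$ in probability by (6), (8) and (9). Hence $\sigma_n\to\sigma$.

*Proof of (iii).* Since $S$ has zero diagonal, $\mathcal V$ and its gradient vanish at $G^\circ=0$. Therefore

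$$
|\mathcal V|\le A_n\bar r/2,\qquad|\nabla\mathcal V|\le A_n\sqrt{\bar r}/n.
$$

Let the index $\theta$ refer to the admissible weight $e^{-\mathcal S-\theta\mathcal V}$. By (6),

$$
\Theta=-\int_0^1\langle\mathcal V\rangle_\theta\,d\theta=O(A_n),\qquad
\partial_{y_j}\Theta=\int_0^1\mathrm{Cov}_\theta(M_{jj},\mathcal V)\,d\theta=O(A_n/n).
$$

To vary $x_j$, let $S'$ be $S$ with row and column $j$ set to zero. The matrix $X+S'$ is block diagonal, so the expansion of $\mathrm{Tr}\,V_n((X+S)/n)$ about it has no linear term. Replacing $S$ by $S'$ thus changes $\mathcal V$ by at most $A_nr_j/n$, and the result does not depend on $x_j$.

Consequently $|\mathcal V(x,G)-\mathcal V(x',G)|\le2A_nr_j/n$ when $x$ and $x'$ differ only in coordinate $j$. Interpolating linearly between the two actions shows that $\Theta$ changes by $O(A_n/n)$. ∎

### 3.3 Reduction to a fermion gas

Shift all centered eigenvalues vertically by one independent normal variable with mean zero and variance $1/(2n\gamma_n)$. The real parts are unchanged. The new points have the density

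$$
\pi_n(z)\propto D(z)\exp\Big[-\sum V_n(x_j/n)-\tilde F(y)+\Theta(z)\Big],\qquad
\tilde F=F-F(0)+n\gamma_n\bar y^2,
$$

on $\mathbb C^n$. The Hessian of $\tilde F$ lies between $c$ and $C$, and $c|y|^2\le\tilde F\le C|y|^2$. The gradient estimates of Lemma 2 hold for $\tilde F$ without the restriction $\bar y=0$.

In $L^2(\mathbb R,dp/2\pi)$ define the unit vectors

$$
\psi_z(p)=(2\pi/b)^{1/4}e^{-p^2/4b-ipz^*-by^2}.
$$

Gaussian integration and Plancherel's theorem give

$$
(\psi_z,\psi_{z'})=e^{-ibxy+ibx'y'}e^{bzz'^*-b|z|^2/2-b|z'|^2/2},\qquad
\int|(\psi_z,f)|^2d^2z=\frac\pi b\|f\|^2.\tag{11}
$$

So $D$ is the Gram determinant of the $\psi_{z_j}$. Adding a point $z$ multiplies it by $q(z)=\|(1-\Pi)\psi_z\|^2\le1$, where $\Pi$ projects on the span of the previous vectors. By (11), $\int(1-q)\,d^2z=(\pi/b)\,\mathrm{rank}\,\Pi\le\pi n/b$. Hence

$$
\int_{\mathcal R}q\,d^2z\ge n,\qquad\mathcal R=[0,(1+\pi/b)n]\times[0,1].\tag{12}
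$$

**Lemma 3.** *Except with negligible $\pi_n$-probability, all points lie in the box*

$$
\Omega_n=\{|x|\le n\log^{3/2}n,\ |y|\le\log n\}.
$$

*Proof.* Iterating (12) shows that the normalization integral of $\pi_n$ is at least $(cn)^n$. Since $D\le1$, the region $|y|^2>B_1n$ contributes at most $(Cn)^ne^{-cB_1n}$. For a large constant $B_1$, its probability is at most $e^{-n}$.

Now condition on $z_1,\dots,z_{n-1}$ with $\sum_{j<n}y_j^2\le B_1n$. At $y_n=0$ we have $|\partial_n\tilde F|\le C$. Subtract from the exponent of $\pi_n$ its value at $z_n=0$. By the Hessian bounds and Lemma 2(iii), the difference is at most $C-c|x_n|/n-cy_n^2$ everywhere, and at least $-C$ on $\mathcal R$. By (12), the conditional density of $z_n$ is therefore at most $Cn^{-1}e^{-c|x_n|/n-cy_n^2}$. A union bound finishes the proof. ∎

We can now remove the cutoff. Given the centered eigenvalues, $G$ has an admissible weight by (5). Lemmas 1 and 3 show that, except with negligible probability,

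$$
\|G\|_{\rm op}\le B\sqrt n,\qquad\|H\|_{\rm op}\le\max|x_j|+\|G^\circ\|\le n\log^2n .
$$

The original weight (1) equals the cut-off weight on this event and is no larger elsewhere. So the two matrix laws differ negligibly.

It remains to study $\pi_n$ conditioned on $\Omega_n^n$, which we call $\pi_n'$. It has the form

$$
\pi_n'\propto e^{\Phi}Q_n,\qquad Q_n(z)\propto D(z)\prod_jw_n(z_j),\qquad w_n(z)=1_{\Omega_n}(z)\,e^{-V(x/n)-\gamma_ny^2},\tag{13}
$$

where $\Phi=\Theta-\tilde F+\gamma_n|y|^2$ is continuous and symmetric. By Lemma 2, moving one point anywhere within $\Omega_n$ changes $\Phi$ by at most

$$
\varepsilon_n=C\log^3n/\sqrt n.\tag{14}
$$

The law $Q_n$ describes $n$ free fermions in the canonical ensemble.

## 4 The weak nonhermiticity limit

### 4.1 Stability of the fermion gas

The bound (14) allows $\Phi$ to vary by $n\varepsilon_n\gg1$, so the factor $e^\Phi$ cannot simply be dropped. We compare $\pi'_n$ with $Q_n$ by a coupling. Write $R_k$ for the $k$-point correlation function and $N_\Lambda$ for the number of points in $\Lambda$.

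**Lemma 4.** *We have $e^{-k\varepsilon_n}R_k^{Q_n}\le R_k^{\pi_n'}\le e^{k\varepsilon_n}R_k^{Q_n}$ pointwise. For a closed rectangle $\Lambda\subsetneq\Omega_n$ of positive area,*

$$
\pi_n'(N_\Lambda=m)=e^{\varphi(m)}Q_n(N_\Lambda=m),\qquad|\varphi(m+1)-\varphi(m)|\le\varepsilon_n\quad(0\le m<n).
$$

*Under $Q_n$, the variable $N_\Lambda$ is distributed as a sum of independent Bernoulli variables.*

*Proof.* A random subset of a finite set is strongly Rayleigh if its generating polynomial does not vanish when all variables lie in the open upper half plane. We use the following facts.

1. A law on $n$-element subsets proportional to the principal minors of a positive definite matrix is strongly Rayleigh [11, Proposition 3.5 and Corollary 4.18]. The property is preserved by intersecting with a fixed set and by conditioning on the presence of a point [11].
2. The laws of a strongly Rayleigh set conditioned on sizes $m$ and $m+1$, when both are possible, can be coupled so that the first set is contained in the second [11, Theorem 4.19].
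3. Condition a strongly Rayleigh set on its part in $\Lambda$ being $\eta$, or being $\eta\cup\{u\}$. The parts outside $\Lambda$ can be coupled so that the second is obtained from the first by removing at most one point [12, Proposition 2.2].
4. The size of a strongly Rayleigh set is distributed as a sum of independent Bernoulli variables [12, Lemma 4.1].

First replace $\Omega_n$ in (13) by a fine grid. The vectors $\psi_z$ at distinct points are linearly independent, so fact 1 applies to the resulting random set $\xi$.

Apply fact 2 to $\xi\cap\Lambda$, and then fact 3. This couples the laws of $\xi$ given $N_\Lambda=m$ and given $N_\Lambda=m+1$ so that they differ by moving one point. By (14), the two conditional expectations of $e^\Phi$ differ by a factor of at most $e^{\varepsilon_n}$. This is the claim about $\varphi$.

The same argument applies when $\Lambda$ is a single grid point $z$. Since $\mathbb E e^\Phi$ is an average of the two conditional expectations,

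$$
e^{-\varepsilon_n}\le\mathbb E[e^\Phi\mid z\in\xi]\big/\mathbb E e^\Phi\le e^{\varepsilon_n}.
$$

By fact 1 we may iterate this for $z_1,\dots,z_k$, which we add to the grid. The resulting ratio $\mathbb E[e^\Phi\mid z_1,\dots,z_k\in\xi]/\mathbb Ee^\Phi$ is the ratio of the correlation functions.

Finally let the mesh tend to zero at fixed $n$. All these expectations are ratios of Riemann sums, so the inequalities pass to the limit. So does the representation of $N_\Lambda$ as a sum of at most $n$ Bernoulli variables, given by facts 1 and 4. ∎

### 4.2 Correlations in the bulk

For a bounded weight $w\ge0$, define $\mathcal B_w:L^2(dp/2\pi)\to L^2(\mathbb C)$ by

$$
(\mathcal B_wf)(z)=\Big(\frac{\sqrt b}{\pi a}\,w(z)\Big)^{1/2}(\psi_z,f).
$$

It is bounded by (11). For $\zeta'>0$, the operator $\zeta'\mathcal B_w\mathcal B_w^*(1+\zeta'\mathcal B_w\mathcal B_w^*)^{-1}$ has the kernel

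$$
K^{w,\zeta'}(z,z')=\frac{\zeta'\sqrt b}{\pi a}\sqrt{w(z)w(z')}\,\big(\psi_z,(1+\zeta'\mathcal B_w^*\mathcal B_w)^{-1}\psi_{z'}\big).\tag{15}
$$

In particular,

$$
\int|K^{w,\zeta'}(z,z')|^2d^2z\le K^{w,\zeta'}(z',z')\le C\zeta'w(z').\tag{16}
$$

For $w_E=e^{-V(E)-\gamma y^2}$, the operator $\mathcal B_{w_E}^*\mathcal B_{w_E}$ is multiplication by

$$
\frac{\sqrt{2\pi}}{\pi a}\,e^{-V(E)-p^2/2b}\int e^{-2py-2y^2/a^2}dy=e^{-V(E)-p^2/h}.
$$

Substitution in (15) gives $K^{w_E,\zeta}=K_E$. It is useful to write this kernel as

$$
K_E(z,z')=\int\nu_E(p)\,e^{ip(x-x')}u_p(y)u_p(y')\frac{dp}{2\pi},\qquad
u_p(y)=\Big(\frac2{\pi a^2}\Big)^{1/4}e^{-(y+a^2p/2)^2/a^2},\tag{17}
$$

where $\int u_pu_{p'}\,dy=e^{-a^2(p-p')^2/8}$.

Let $t_n$ be real with $t_n/n\to E$, and let $\zeta_n'\to\zeta'$. Real translations act unitarily on the $\psi_z$, and $w_n(\cdot+t_n)\to w_E$ pointwise and boundedly. Since $\mathcal B_w=\sqrt w\,\mathcal B_1$, the corresponding operators $\mathcal B_w$, their adjoints and the resolvents in (15) all converge strongly. Therefore

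$$
K^{w_n,\zeta_n'}(z+t_n,z'+t_n)\longrightarrow K^{w_E,\zeta'}(z,z'),\tag{18}
$$

both pointwise and, for fixed $z'$, in $L^2(d^2z)$.

By (16), (18) and dominated convergence, $n^{-1}\mathrm{Tr}\,K^{w_n,\zeta'}$ tends to $\int\rho(E)\,dE$ evaluated at fugacity $\zeta'$. Both quantities are continuous and strictly increasing in $\zeta'$. So there is a sequence $\zeta_n\to\zeta$ for which $K_n=K^{w_n,\zeta_n}$ has trace exactly $n$. Also $\|K_n\|_{\rm op}\le1-c$, since the $\mathcal B_{w_n}$ are uniformly bounded.

The next lemma compares the canonical and grand canonical ensembles. It rests on an estimate for conditioned Bernoulli variables, of a kind that goes back to Hájek [15].

**Lemma 5.** *For fixed $k$, uniformly in $z_1,\dots,z_k$,*

$$
R_k^{Q_n}(z_1,\dots,z_k)=\big(1+O(1/n)\big)\det[K_n(z_i,z_j)].
$$

*Proof.* Let $\nu_j$ and $\phi_j$ be the nonzero eigenvalues and the eigenfunctions of $K_n$. Let the random set $\mathcal N$ contain each index $j$ independently with probability $\nu_j$.

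Up to a constant, $Q_n$ is the determinant of the kernel $\sum_j\nu_j(1-\nu_j)^{-1}\phi_j(z)\phi_j(z')^*$. By the Cauchy–Binet formula it is a mixture of squared Slater determinants, whose set of occupied states is distributed as $\mathcal N$ given $|\mathcal N|=n$. Hence

$$
R_k^{Q_n}=\sum_{|\alpha|=k}\mathbb P\big(\alpha\subset\mathcal N\,\big|\,|\mathcal N|=n\big)\,\big|\det[\phi_j(z_i)]_{j\in\alpha,\,i\le k}\big|^2 .
$$

The same sum with unconditional probabilities is $\det[K_n(z_i,z_j)]$. With $P_m=\mathbb P(|\mathcal N\setminus\alpha|=m)$, the ratio of the conditional to the unconditional probability is

$$
P_{n-k}\Big/\sum_{i=0}^k\mathbb P(|\mathcal N\cap\alpha|=i)\,P_{n-i}.
$$

It suffices to show that $P_{m+1}/P_m=1+O(1/n)$ for $n-k\le m<n$, uniformly in $\alpha$.

For $|\theta|\le1$, the law proportional to $e^{\theta m}P_m$ is again that of a sum of independent Bernoulli variables. Its variance is at least $cn$, because $\nu_j\le1-c$ and $\sum\nu_j=n$. This variance is the derivative of the mean in $\theta$, and at $\theta=0$ the mean lies in $[n-k,n]$. So for some $\theta=O(1/n)$, the mean exceeds $n+2$ at $\theta$ and is below $n-k-2$ at $-\theta$.

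By Darroch's theorem [16], such a law is unimodal, with its modes within distance one of the mean. (For infinite sums the resulting monotonicity follows by taking limits.) Thus $e^{\theta m}P_m$ is nondecreasing and $e^{-\theta m}P_m$ is nonincreasing on $[n-k,n]$, which is the required estimate. ∎

*Proof of part (a).* By Lemmas 4 and 5 and by (18), the correlation functions of $\pi_n'$, translated by $nE$, converge pointwise to $\det[K_E(z_i,z_j)]$. By Hadamard's inequality and (16), they are bounded by $C_k\prod e^{-cy_j^2}$. They therefore converge in $L^1$ on products of vertical strips of bounded width.

The limiting functions are bounded by $\prod K_E(z_j,z_j)$, so they determine the limiting process, and convergence in distribution follows. Finally, the auxiliary vertical shift of section 3.3 tends to zero in probability, and the counts in strips have bounded moments. Removing the shift therefore does not change the limit for continuous test functions of compact support. ∎

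## 5 Number variance

*Proof of part (b).* Let $\Lambda$ be the part of $\Omega_n$ with $nE\le x\le nE+L$, and write $N=N_\Lambda$. By Lemma 5 and (16), the mean and variance of $N$ under $Q_n$ are

$$
m_n=\int_\Lambda K_n(z,z)\,d^2z+O(L/n),\qquad
v_n=m_n-\iint_{\Lambda^2}|K_n(z,z')|^2d^2z\,d^2z'+O(L^2/n).\tag{19}
$$

Put $z'=nE+sL+iy'$ with $0<s<1$, and apply (18) with $t_n=nE+sL$. The translated domain $\Lambda-t_n$ exhausts the plane. By the $L^2$ convergence in (18), the bound (16) and formula (17),

$$
\frac1L\iint_{\Lambda^2}|K_n|^2\longrightarrow\int dy'\int_{\mathbb C}|K_E(z,iy')|^2d^2z=\int\nu_E^2\,\frac{dp}{2\pi}.
$$

In the same way $m_n/L\to\rho(E)$. Since $L=o(n)$, equation (19) gives $v_n/L\to\chi(E)\rho(E)>0$.

By Lemma 4, under $Q_n$ the variable $N$ is a sum of independent Bernoulli variables. As for determinantal processes [17], it follows that $Z_n=(N-m_n)/\sqrt{v_n}$ is asymptotically standard normal. Moreover $\mathbb E e^{tZ_n}\le e^{t^2}$ for $|t|\le\sqrt{v_n}$.

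The law of $N$ under $\pi_n'$ has density $e^{\varphi(N)}$ with respect to its law under $Q_n$. If $m_0$ is the integer nearest to $m_n$, then

$$
|\varphi(N)-\varphi(m_0)|\le\varepsilon_n\big(\sqrt{v_n}\,|Z_n|+1\big).
$$

The hypothesis on $L$ says that $\varepsilon_n\sqrt{v_n}\to0$. Thus $e^{\varphi(N)-\varphi(m_0)}\to1$ in $L^2(Q_n)$. Since $e^{\varphi(N)}$ has mean one, it also tends to 1 in $L^2(Q_n)$.

By the Cauchy–Schwarz inequality, the distribution and the first two moments of $Z_n$ have the same limits under $\pi_n'$ as under $Q_n$. This proves (b). ∎

*Proof of part (c).* For fixed $L$, the convergence of $N(L)$ and its moments follows from the $L^1$ convergence in the proof of (a). The limit $N_\infty(L)$ counts the points of the limiting process in the strip $\Lambda=\{0\le x\le L\}$.

Put $s(r)=\int\nu_E(p)e^{ipr}dp/2\pi$, which is a real, even Schwartz function. By (17),

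$$
\iint|K_E(z,z')|^2dy\,dy'=Y_2(x-x'),\qquad
Y_2(r)=\frac1{a\sqrt\pi}\int e^{-(r-r')^2/a^2}s(r')^2dr' .
$$

The nonhermiticity thus enters through a convolution, which preserves the integral $\int Y_2\,dr=\int\nu_E^2\,dp/2\pi$. Consequently, for every $L$,

$$
\mathrm{Var}\,N_\infty(L)=\rho L-\int(L-|r|)_+Y_2(r)\,dr=\chi\rho L+\int\min(|r|,L)\,Y_2(r)\,dr.\tag{20}
$$

As $L\to\infty$, the last integral increases to

$$
c_a=\int|r|\,Y_2(r)\,dr<\infty.\tag{21}
$$

For the generating function we use an argument of Laptev and Safarov [18]. The function $f(\lambda)=\log[1+(t-1)\lambda]$ is $C^2$ on $[0,\nu_E(0)]$, which contains the spectrum of $K_E$. Let $e_j$ be an orthonormal eigenbasis of $1_\Lambda K_E1_\Lambda$ in $L^2(\Lambda)$, with eigenvalues $\lambda_j$. Then $\log\mathbb E\,t^{N_\infty(L)}=\sum f(\lambda_j)$.

The spectral measure of $K_E$ in the state $e_j$ has mean $\lambda_j$ and variance $\|(1-1_\Lambda)K_Ee_j\|^2$. These variances sum to the last integral in (20). Taylor's formula therefore gives

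$$
\Big|\mathrm{Tr}\,1_\Lambda f(K_E)1_\Lambda-\sum_jf(\lambda_j)\Big|\le\tfrac12c_a\sup|f''| .
$$

The kernel of $f(K_E)$ is (17) with $\nu_E$ replaced by $f(\nu_E)$. The trace thus equals $L\int f(\nu_E)\,dp/2\pi$, which completes the proof. ∎

Unlike the slope, the intercept $c_a$ depends on the nonhermiticity. At fixed $V$ and $h$ it increases with $a$, and $c_a\sim(1-\chi)\rho\,a/\sqrt\pi$ as $a\to\infty$. In the Gaussian model at $E=0$, the coefficient of $a$ tends to $\pi^{-3/2}$ as $h\to0$, in agreement with [2, 5].

At fixed $a$, however, $c_a\ge\int|r|s(r)^2dr$. In the same Gaussian case this diverges as $h\to0$, by Fatou's lemma, because $s(r)\to\sin r/(\pi r)$. The $h$-independent intercept quoted in [5] should therefore be replaced by (21).

## 6 Conclusions

Under assumptions (V) and (W), the weakly non-Hermitian critical kernel is the local limit of the matrix model (1). The potential $W$ enters only through the variance of an equilibrium measure, and $V$ only through the local fugacity $\zeta e^{-V(E)}$.

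At a given temperature, the slope of the number variance and the decay rate of the gap probability are exactly independent of the nonhermiticity parameter. The linear law for the variance holds, with Gaussian fluctuations, for $1\ll L\ll n/\log^6n$.

We have not treated nonconvex $W$, temperatures that tend to zero with $n$, or the edge and strong nonhermiticity limits of [5]. The prediction of [5] about eigenvectors also lies outside our theorem.
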